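# A short convergence proof for the Chebyshev moment–SOS hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubert, Metzlaff, Moustrou and Riener minimize trigonometric polynomials with Weyl group symmetry, and solve related max–min problems, by hierarchies of semi-definite programs. They deduce convergence from the Hol–Scherer Positivstellensatz. We give a direct proof under the same hypothesis, namely that the quadratic module of the constraints contains a polynomial whose nonnegativity set is compact. One polynomial identity, applied $n+1$ times in dimension $n$, produces a feasible point at which the objective equals the limit of the lower bounds. When the constraints include a ball, which can always be arranged for trigonometric polynomials, the convergence proof needs only the completeness of $\mathbb R$. The general hypothesis is reduced to that case in the known way, by one use of the Krivine–Stengle theorem.

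## Contents

1. Introduction
2. Invariant trigonometric polynomials
3. Convergence of the hierarchies
4. Sharp spectral bounds
5. Conclusion

## 1 Introduction

A trigonometric polynomial with Weyl group symmetry is an ordinary polynomial in the generalized cosines. Hubert, Metzlaff, Moustrou and Riener [HMMR22] use this to bound its minimum from below with a version of the hierarchies of [Las01, HL06]. Their main result is that these bounds converge, for minimization and for max–min problems, under the compactness hypothesis (H) of Section 3.1 [HMMR22, Proposition 3.10 and Theorem 3.13]. This article gives a simpler proof of that result, which is Theorem 3.1 below.

The idea can be seen on the function $\cos(4\pi u)$. With $z=\cos(2\pi u)$, we minimize $f=2z^2-1$ subject to $1-z^2\ge0$. The best lower bound that sums of squares can certify is $-1$. Now add the equation $f=-1$ to the constraints and ask for the best certified lower bound on $z$. It is $0$, because
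$$z+\varepsilon=\frac{(z+2\varepsilon)^2}{4\varepsilon}-\frac{f+1}{8\varepsilon}\qquad(\varepsilon>0).$$
We have found the minimizer $z=0$. We show that, in the presence of a ball constraint, setting a polynomial equal to its best certified lower bound never creates a certificate of infeasibility. Doing so for the objective and then for each coordinate yields a minimizer.

The proof in [HMMR22] rests on the theorem of Hol and Scherer [HS05], which extends those of Putinar [Put93] and Jacobi [Jac01]. Several proofs of these theorems are known. The analytic ones combine a separation theorem with the spectral theorem [Put93], or with the Krein–Milman theorem and a classification of pure states [KS10, BSS12]. The constructive ones combine Pólya's theorem with a penalty function [Sch05, Ave13]. A much longer recent argument gives sharp degree bounds for scalar constraints [ZG26].

The closest earlier work is Marshall's algebraic proof [Mar08, Theorem 5.4.4], which has three stages. Zorn's lemma provides a maximal proper quadratic module. That module is shown to define a homomorphism to $\mathbb R$, which leads to a certificate with a sum of squares as denominator. An iteration then removes the denominator. Our identity (3.1) is a variant of the one used in that iteration. The new observation is that, at the optimal bound, the multiplier may be an arbitrary polynomial. The identity then constructs the point by itself, so the maximal module, the homomorphism argument and the removal of denominators all disappear. We have not seen this argument in the literature.

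The whole convergence proof is in Section 3 and takes only notation from Section 2. So that the applications do not depend on lemmas of [HMMR22] either, Section 2 proves the reduction to polynomial optimization, and Section 4 recovers the sharp spectral bounds. The results of those two sections are known.

## 2 Invariant trigonometric polynomials

### 2.1 Generalized Chebyshev polynomials and filtrations

Consider a crystallographic root system of rank $n$ in $\mathbb R^n$, with Weyl group $\mathcal W$, weight lattice $\Omega$ and fundamental weights $\omega_1,\dots,\omega_n$. Let $\Lambda$ be the lattice dual to $\Omega$. The functions $\mathfrak e^\mu(u):=\exp(-2\pi\mathrm i\langle\mu,u\rangle)$ with $\mu\in\Omega$ span the algebra $\mathbb C[\Omega]$ of **trigonometric polynomials**. The **generalized cosine** $\mathfrak c_\mu$ is the average of $\mathfrak e^{A\mu}$ over $A\in\mathcal W$.

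**Theorem 2.1.** [Bou68, Chapitre VI, §3, Théorème 1] *The functions $\mathfrak c_{\omega_1},\dots,\mathfrak c_{\omega_n}$ are algebraically independent and generate the algebra of invariants $\mathbb C[\Omega]^{\mathcal W}$.*

Complex conjugation permutes these generators. We replace each pair of distinct conjugate generators by a real and an imaginary part, and obtain generators
$$\theta=(\theta_1,\dots,\theta_n):\mathbb R^n\to[-1,1]^n.$$
Every real-valued invariant is then $f(\theta)$ for a unique $f\in\mathbb R[z]=\mathbb R[z_1,\dots,z_n]$. The polynomials that represent the $\mathfrak c_\mu$, with the same convention for conjugate pairs, are the real **generalized Chebyshev polynomials** $T_\alpha$. They are indexed by the coordinates $\alpha\in\mathbb N^n$ of the dominant weights.

**Definition 2.2.** A **filtration** is an increasing sequence of subspaces $\mathcal F_d$ with union $\mathbb R[z]$, such that $1\in\mathcal F_0$ and $\mathcal F_d\mathcal F_e\subseteq\mathcal F_{d+e}$.

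For a root system with highest root $\rho_0$, the weighted degree of [HMMR22] corresponds to the following choice. A polynomial $f$ lies in $\mathcal F_d$ if every weight $\mu$ occurring in $f(\theta)$ satisfies $\langle\mu,\rho_0\rangle\le d$. This is a filtration, since weights add under multiplication.

### 2.2 The orbit space

The set $\theta(\mathbb R^n)$ can be described by a polynomial matrix inequality. Closed formulas for types A, B, C, D and G are given in [HMR22]. For existence, the gradient method of Procesi and Schwarz [PS85] suffices, and it treats all types at once.

**Proposition 2.3.** *Define $P\in\mathbb R[z]^{n\times n}$ by $P_{ij}(\theta)=\langle\nabla\theta_i,\nabla\theta_j\rangle$. Then $\theta(\mathbb R^n)=\{x\in\mathbb R^n\mid P(x)\succeq0\}$.*

*Proof.* The scalar products are real-valued invariants, so $P$ is well defined. On $\theta(\mathbb R^n)$ it is a Gram matrix, which gives one inclusion.

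Conversely, let $x\in\mathbb R^n$ with $P(x)\succeq0$. Extend trigonometric polynomials holomorphically to $\mathbb C^n$, and extend $\langle\cdot,\cdot\rangle$ bilinearly. The coordinates $\mathfrak e^{\omega_i}$ identify $\mathbb C^n/\Lambda$ with $(\mathbb C^*)^n$, and $\mathbb C[\Omega]$ with the Laurent polynomials. There is no relation $1=\sum_i a_i(\theta_i-x_i)$ in $\mathbb C[\Omega]$, since averaging it over $\mathcal W$ would put $1$ in the ideal $(z_1-x_1,\dots,z_n-x_n)$ of $\mathbb C[z]$. By Hilbert's Nullstellensatz, $x=\theta(y)$ for some $y\in\mathbb C^n/\Lambda$.

The vector field $X(w):=\mathrm i\operatorname{Im}w$ on $\mathbb C^n/\Lambda$ commutes with $\mathcal W$ and with conjugation. By Hermite interpolation, some $h\in\mathbb C[\Omega]$ satisfies $\nabla h=X$ on the finite set $\mathcal Wy\cup\mathcal W\bar y$. The functions $h(Aw)$, for $A\in\mathcal W$, and $\overline{h(\bar w)}$ have the same property. After averaging, we may therefore assume that $h=\varphi(\theta)$ with $\varphi\in\mathbb R[z]$. For the real vector $b:=\nabla\varphi(x)$, the chain rule gives
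$$0\le b^tP(x)\,b=\langle\nabla h(y),\nabla h(y)\rangle=-\|\operatorname{Im}y\|^2 .$$
Hence $y$ is real. $\square$

## 3 Convergence of the hierarchies

### 3.1 Moment, SOS and max–min relaxations

Let $P\in\mathbb R[z]^{m\times m}$ be any symmetric matrix polynomial, and set
$$\mathcal T:=\{x\in\mathbb R^n\mid P(x)\succeq0\},\qquad f^*:=\inf_{x\in\mathcal T}f(x)\quad\text{for }f\in\mathbb R[z].$$
We use the conventions $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

Fix a filtration, and an integer $D$ such that the entries of $P$ lie in $\mathcal F_{2D}$. For $d\ge D$, let $M_d\subseteq\mathcal F_{2d}$ be the set of finite sums
$$\sum_i q_i^2+\sum_j v_j^tPv_j\qquad\text{with }q_i\in\mathcal F_d,\ v_j\in(\mathcal F_{d-D})^m .$$
These are the certificates $q+\operatorname{Trace}(PQ)$ of [HMMR22], with $q=\sum q_i^2$ and $Q=\sum v_jv_j^t$. Put $M(P):=\bigcup_dM_d$.

For $f\in\mathcal F_{2d}$, the **SOS relaxation** and the **moment relaxation** of order $d$ are
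$$f^d_{\rm sos}:=\sup\{\lambda\in\mathbb R\mid f-\lambda\in M_d\},$$
$$f^d_{\rm mom}:=\inf\{\mathcal L(f)\mid\mathcal L\in\mathcal F_{2d}^*,\ \mathcal L(1)=1,\ \mathcal L\ge0\text{ on }M_d\}.$$
The condition $\mathcal L\ge0$ on $M_d$ says that the moment matrix and the localized moment matrix are positive semi-definite. Indeed, these matrices represent the forms $q\mapsto\mathcal L(q^2)$ and $v\mapsto\mathcal L(v^tPv)$.

For a finite set $S\subseteq\mathbb N^n$ and a nonempty set $C\subseteq\mathbb R^S$, write $f_c:=\sum_{\alpha\in S}c_\alpha T_\alpha$. The **max–min problem** and its relaxation are
$$F(S):=\sup_{c\in C}\,(f_c)^*,\qquad f^d_{\rm mix}:=\sup\{\lambda\in\mathbb R\mid f_c-\lambda\in M_d\text{ for some }c\in C\}.$$
In [HMMR22, Theorem 3.13], $C$ is the standard simplex. The hypothesis made there is the following.

> **(H)** There exists $g\in M(P)$ such that $\{x\in\mathbb R^n\mid g(x)\ge0\}$ is compact.

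**Theorem 3.1.** *Assume (H).*

1. *For every $f\in\mathbb R[z]$, we have $f^d_{\rm sos}\le f^d_{\rm mom}\le f^*$. Both sequences are nondecreasing and converge to $f^*$.*
2. *The sequence $f^d_{\rm mix}$ is nondecreasing and converges to $F(S)$.*

### 3.2 Archimedean quadratic modules

This subsection is standard, and we include the proofs for completeness. Denote by $\Sigma$ the set of sums of squares in $\mathbb R[z]$.

**Definition 3.2.** A **quadratic module** is a set $M\subseteq\mathbb R[z]$ with $1\in M$, $M+M\subseteq M$ and $\Sigma M\subseteq M$. It is **proper** if $-1\notin M$, that is, if it contains no negative constant. It is **Archimedean** if, for every $p\in\mathbb R[z]$, there is a real $N>0$ with $N-p\in M$.

The set $M(P)$ is a quadratic module, because $a^2\,v^tPv=(av)^tP(av)$.

**Lemma 3.3.** *A quadratic module $M$ that contains $R-\|z\|^2$ for some $R>0$ is Archimedean.*

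*Proof.* Consider the polynomials $p$ with $N-p^2\in M$ for some $N>0$. They include the constants and the $z_i$. They are closed under products, since
$$NN'-p^2q^2=N'(N-p^2)+p^2(N'-q^2).$$
So they include every term $p=c\,z^\alpha$, and for such a term $N+1-2p=(N-p^2)+(1-p)^2\in M$. Now sum over the terms of an arbitrary polynomial. $\square$

The next lemma is not needed if a ball is among the constraints. It uses the only result that we cite in this section, the **Krivine–Stengle theorem** for one inequality [Kri64, Ste74], [Mar08, Theorem 2.2.1]:

> If $g,r\in\mathbb R[z]$ and $r>0$ on $\{g\ge0\}$, then $sr=1+t$ for some $s,t\in\Sigma+g\Sigma$.

The deduction is due to Berr and Wörmann [BW01].

**Lemma 3.4.** *Under (H), the module $M(P)$ is Archimedean.*

*Proof.* Choose $R>0$ such that $r:=R-\|z\|^2$ is positive on $\{g\ge0\}$, and write $sr=1+t$ with $s,t\in M(P)$. Both $1+t$ and $(1+t)r=sr^2$ lie in $M(P)$. By Lemma 3.3, $N-t\in\Sigma+r\Sigma$ for some $N>0$, and so $(1+t)(N-t)\in M(P)$. Therefore
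$$r+R\,(N+N^2/4)=(1+t)r+t\|z\|^2+R\,(1+t)(N-t)+R\,(t-N/2)^2\in M(P).$$
Apply Lemma 3.3 again. $\square$

### 3.3 From lower bounds to minimizers

For a quadratic module $M$, the **best certified lower bound** of $p\in\mathbb R[z]$ is
$$\lambda_M(p):=\sup\{\lambda\in\mathbb R\mid p-\lambda\in M\}.$$

**Lemma 3.5.** *Let $M$ be a proper Archimedean quadratic module and $p\in\mathbb R[z]$. Then $\lambda_M(p)$ is finite. With $h:=p-\lambda_M(p)$, the quadratic module $M+h\,\mathbb R[z]$ is again proper and Archimedean.*

*Proof.* Choose $B$ with $B\pm p\in M$. Then $\lambda_M(p)\ge-B$. If $p-\lambda\in M$, then $B-\lambda\in M$, and so $\lambda\le B$. Thus $\lambda_M(p)$ is finite, and $h+\varepsilon\in M$ for all $\varepsilon>0$.

The new module contains $M$, so it is Archimedean. Suppose that it contains $-1$, that is, $ah-1\in M$ for some $a\in\mathbb R[z]$. Choose $N>0$ with $N-a^2h\in M$, and then $N'>0$ with $N'-(N-a)^2\in M$. For every $\varepsilon>0$,
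$$N^2h-N+\varepsilon N'=(N-a)^2(h+\varepsilon)+2N(ah-1)+(N-a^2h)+\varepsilon\big(N'-(N-a)^2\big).\tag{3.1}$$
All four summands on the right lie in $M$. Taking $\varepsilon=N/(2N')$ and dividing by $N^2$ gives $h-1/(2N)\in M$. This contradicts the definition of $\lambda_M(p)$. $\square$

**Proposition 3.6.** *Let $M$ be a proper Archimedean quadratic module and $f\in\mathbb R[z]$. There exists $x\in\mathbb R^n$ such that $f(x)=\lambda_M(f)$ and $p(x)\ge0$ for all $p\in M$.*

*Proof.* Apply Lemma 3.5 to $f,z_1,\dots,z_n$ in turn, each time with the module obtained in the previous step. This gives real numbers $x_1,\dots,x_n$ such that
$$M':=M+(f-\lambda_M(f))\,\mathbb R[z]+\sum_{i=1}^n(z_i-x_i)\,\mathbb R[z]$$
is proper. Let $p\in M'$. Since $p(x)-p$ lies in the ideal generated by the $z_i-x_i$, the constant $p(x)$ lies in $M'$. Hence $p(x)\ge0$. This applies to the elements of $M$ and to $\pm(f-\lambda_M(f))$. $\square$

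The procedure is analogous to finding a common eigenvector of commuting symmetric matrices, by restricting to the lowest eigenspace of one matrix after another.

### 3.4 Proof of convergence

*Proof of Theorem 3.1.* By Lemma 3.4, $M:=M(P)$ is Archimedean.

1. Applying a feasible $\mathcal L$ to $f-\lambda\in M_d$ gives $\lambda\le\mathcal L(f)$, and evaluation at any point of $\mathcal T$ is feasible. Hence $f^d_{\rm sos}\le f^d_{\rm mom}\le f^*$. Both sequences are nondecreasing, because $M_d\subseteq M_{d+1}$ and feasible linear forms restrict to feasible linear forms. By definition, $\sup_df^d_{\rm sos}=\lambda_M(f)$, so it remains to show that $f^*\le\lambda_M(f)$.

   If $M$ is proper, take $x$ from Proposition 3.6. Since $v^tPv\in M$ for all $v\in\mathbb R^m$, we have $P(x)\succeq0$. Thus $f^*\le f(x)=\lambda_M(f)$. If $M$ is not proper, then it contains all constants as well as some $N+f$, and so $\lambda_M(f)=+\infty$.

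2. We have $f^d_{\rm mix}=\sup_{c\in C}(f_c)^d_{\rm sos}$, which is nondecreasing in $d$. By the first part,
$$\sup_df^d_{\rm mix}=\sup_{c\in C}\,\sup_d\,(f_c)^d_{\rm sos}=\sup_{c\in C}\,(f_c)^*=F(S).\qquad\square$$

**Corollary 3.7.** *Let $P_0$ be a symmetric matrix polynomial with $\{P_0\succeq0\}=\theta(\mathbb R^n)$, such as the one in Proposition 2.3. Set $P:=\operatorname{diag}(P_0,\,n-\|z\|^2)$. Then, for every real-valued invariant trigonometric polynomial $f(\theta)$,*
$$\lim_{d\to\infty}f^d_{\rm sos}=\lim_{d\to\infty}f^d_{\rm mom}=\min_{u\in\mathbb R^n}f(\theta(u)).$$
*Moreover, $f^d_{\rm mix}$ converges to $\sup_{c\in C}\min_{u\in\mathbb R^n}f_c(\theta(u))$.*

*Proof.* Since $\theta(\mathbb R^n)\subseteq[-1,1]^n$, we have $\mathcal T=\theta(\mathbb R^n)$. Hypothesis (H) holds with $g=n-\|z\|^2$. $\square$

This is the setting of [HMMR22, Remark 3.9]. Here Lemma 3.3 applies directly, and the Krivine–Stengle theorem is not used.

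**Remark 3.8.** Under the general hypothesis (H), Theorem 3.1 implies Artin's solution of Hilbert's 17th problem, which explains why Lemma 3.4 draws on real algebra. Let $G\ne0$ be a nonnegative form of degree at least $4$, and take $P=g=1-\|z\|^2-G$. The theorem, applied to $f=-\|z\|^2$, gives $2-\|z\|^2=\sigma_0+\sigma_1g$ with $\sigma_0,\sigma_1\in\Sigma$. Here $\sigma_1\neq0$, since the left side takes negative values. The leading forms $\tau_i$ of the $\sigma_i$ are sums of squares and satisfy $\tau_0=\tau_1G$. Thus $G=\tau_0\tau_1/\tau_1^2$ is a sum of squares of rational functions.

## 4 Sharp spectral bounds

Let $V$ be $\mathbb R^n$ or $\mathbb Z^n$, and let $E=-E\subseteq V\setminus\{0\}$ be compact. In the graph $G(V,E)$, two points are adjacent if their difference lies in $E$. Let $\nu$ be a nonzero, finitely supported, centrally symmetric positive measure on $E$, with Fourier transform $\widehat\nu$. The **spectral bound** [BDdOFV14, DSMMV21] states that every measurable coloring uses at least $1-\sup\widehat\nu/\inf\widehat\nu$ colors.

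The sharp cases in [HMMR22, Theorems 4.7 and 4.19, Corollaries 4.16 and 4.20] all follow from the classical principle that such a bound dominates the clique number, see [Lov79]. For the chromatic numbers of these graphs on $\mathbb Z^n$, see also [FK04].

**Proposition 4.1.** *For each of the following graphs, the chromatic number is $|K|$. The spectral bound attains this value for a measure that is invariant under signed permutations of the coordinates.*

| $V$ | $E$ | clique $K$ | coloring of $u$ |
|---|---|---|---|
| $\mathbb R^n$ | $\Vert u\Vert_\infty=1/2$ | $\{0,1/2\}^n$ | $(\lfloor2u_i\rfloor\bmod2)_{i}$ |
| $\mathbb Z^n$ | $\Vert u\Vert_1=2$ | $\{\pm e_1,\dots,\pm e_n\}$ | $\lfloor\frac12\sum_i(2i-1)u_i\rfloor\bmod2n$ |
| $\mathbb Z^n$ | $\Vert u\Vert_1=r$, $r$ odd | $\{0,re_1\}$ | $\sum_iu_i\bmod2$ |
| $\mathbb Z^2$ | $\Vert u\Vert_1=r$, $r>0$ even | $\{\pm\frac r2e_1,\pm\frac r2e_2\}$ | $(\lfloor\frac{u_1+u_2}r\rfloor,\lfloor\frac{u_1-u_2}r\rfloor)\bmod2$ |

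*Proof.* Each coloring has $k:=|K|$ colors and is admissible. Indeed, along an edge:

- in the first row, some $2u_i$ changes by $\pm1$;
- in the second, $\sum_i(2i-1)u_i$ changes by a nonzero even number of absolute value less than $4n$;
- in the third, $\sum_iu_i$ changes parity;
- in the fourth, one of $u_1\pm u_2$ changes by $\pm r$.

The clique shows that $k$ colors are necessary. The measure $\nu:=\sum_{a\ne b\in K}\delta_{a-b}$ is supported in $E$, and
$$\widehat\nu(u)=\Big|\sum_{a\in K}\exp(-2\pi\mathrm i\langle a,u\rangle)\Big|^2-k .$$
Thus $\sup\widehat\nu=\widehat\nu(0)=k(k-1)$ and $\widehat\nu\ge-k$. Both properties survive averaging over the signed permutations. Also $\inf\widehat\nu<0$, since $\widehat\nu$ is nonzero, periodic and of mean zero. The spectral bound is therefore at least $k$, and the coloring shows that it is at most $k$. $\square$

## 5 Conclusion

For an Archimedean module, convergence of the moment, SOS and max–min hierarchies follows from identity (3.1) and an exchange of two suprema. The matrix constraint is recovered from the polynomials $v^tPv$ with constant $v$, so no matrix Positivstellensatz is required. The proof works for every filtration and every set of admissible coefficients. Like the original proof, it gives no rate of convergence.
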